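# The Delay of Long Chains of Flexible Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaining is the standard way to obtain the capacity of full flexibility from few skills. We study the delay that it causes in large, heavily loaded systems. There are $n$ parallel classes with Poisson arrivals at load $1-\varepsilon$, and $n$ exponential servers who may preempt, split their effort, and collaborate. Suppose that the servers are generalists with bounded parameters, and that every proper group of consecutive classes has a uniform capacity margin. For small $\varepsilon$ and all $n$, we show that the optimal mean queue length per class is of order $1/(n\varepsilon)+\log^{3/2}(1/\varepsilon)$, up to a factor $(\log\log(1/\varepsilon))^{1/2}$ in the second term. The exponent comes from the Leighton–Shor matching theorem, and our main step is to attain it without knowledge of the future. We then show that this behavior is fragile. Suppose that the servers have independent, identically distributed, bounded pairs of rates whose log-ratio has mean zero and positive variance, and that demand matches an even split of effort. As $n\to\infty$, the optimal mean queue length per class is then of order $1/(\varepsilon\log^2(1/\varepsilon))$.

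## 1 Introduction

In this paper, we ask how long customers must wait when servers are cross-trained in a chain. We want the answer under the best scheduling policy, and we want it to remain valid as the system grows and the load approaches capacity.

Chaining was proposed by Jordan and Graves [9]. Its single-period performance is well understood, see Chou et al. [5] and Simchi-Levi and Wei [15]. For queueing systems, Andradóttir, Ayhan, and Down [2] call a flexibility structure *capacity effective* if it has the capacity of full flexibility and the whole system is its only bottleneck. They give a condition under which a chain of generalist servers has this property. They close by asking how capacity effective structures can be compared in terms of waiting times.

Heavy traffic theory gives a partial answer. For a system of fixed size, a completely pooled structure matches full flexibility to leading order, see Harrison and López [8], Stolyar [17], Shi et al. [13], and Varma and Maguluri [20]. The error terms depend on the size of the system, so these results do not determine how many servers a chain can pool. Tsitsiklis and Xu [18] let the system grow, but they use expanders in which the number of skills per server also grows. The closest control result that we know of is due to Bansal and Feldheim [3]. They allocate balls to the vertices of a graph, and their hierarchical rule keeps the imbalance on a cycle polylogarithmic.

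We determine the power of the logarithm for the chain. Consider a Markovian parallel system of $n$ generalists with bounded parameters, at load $1-\varepsilon$, in which the condition of [2] holds with a uniform margin. We show that the optimal mean queue length per class is of order $1/(n\varepsilon)+\log^{3/2}(1/\varepsilon)$, apart from a factor $(\log\log(1/\varepsilon))^{1/2}$ that we have not been able to remove from the second term of the upper bound.

The exponent $3/2$ is twice the exponent in the matching theorems of Shor [14] and Leighton and Shor [11]. Our lower bound reduces the queueing problem to the multiscale construction used there, versions of which appear in Ding and Wirth [6] and Otto et al. [12]. The upper bound requires a new argument, because the minimax matching in [11] is chosen with all points in view. As in Ambrosio et al. [1], we regard matching as solving a divergence equation. As in Bourgain and Brezis [4], we keep the solution bounded by letting each scale depend on the coarser ones. Our contribution is a way to do this using only the past.

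We also show that bounded service rates are not enough. With independent, unbiased perturbations of the rates and demand matched to them, the optimal queue length in a very long chain is of order $1/(\varepsilon\log^2(1/\varepsilon))$. The mechanism is the localization found by Sinai [16] and Golosov [7] for random walks in random environments.

The paper proceeds as follows. Section 2 describes the results informally, and Section 3 defines the model. Section 4 gives a lower bound in terms of bottlenecks that change over time. Section 5 shows how to shift capacity along a chain. Section 6 applies these tools to two families of chains, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Overview of Results

Suppose that $n$ classes are arranged in a ring, each with arrival rate $1-\varepsilon$, and that server $j$ can work at classes $j$ and $j+1$ at rate one. If every server splits its effort evenly, each queue has mean length about $1/\varepsilon$. Under full flexibility, the whole system holds about $1/\varepsilon$ customers.

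The chain can pass a surge in demand to distant servers, but only at a bounded rate. Any group of consecutive classes can therefore be a temporary bottleneck. The most damaging bottlenecks are not fixed groups. They expand over time, following the random arrivals at every scale, and they force queues of order $\log^{3/2}(1/\varepsilon)$ under any policy. We construct a policy that nearly attains this bound.

Now let each server be slightly faster at one of its two classes and slightly slower at the other, with the direction chosen by a coin toss. Each time capacity is passed along the chain, it is multiplied by a random exchange rate. Over long distances these rates compound, and the chain separates into groups that can barely help each other.

The table gives the order of the mean queue length per class when $n$ is large. Section 6 states the precise conditions.

| System | Mean queue length per class |
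|---|---|
| Fixed even split of effort | $1/\varepsilon$ |
| Chain with randomly perturbed rates, optimal policy | $1/(\varepsilon\log^2(1/\varepsilon))$ |
| Chain of generalists, optimal policy | $\log^{3/2+o(1)}(1/\varepsilon)$ |
| Fully flexible generalists | $1/(n\varepsilon)$ |

## 3 Queueing Model

There are $n\ge3$ classes and $n$ servers, both indexed modulo $n$. Class $k$ customers arrive according to a Poisson process of rate $(1-\varepsilon)\lambda_k$, where $0<\varepsilon\le 1/2$, and leave after one service. The arrival processes are independent.

Server $j$ serves class $k$ at exponential rate $\mu_{j,k}$ if it is trained for that class. Service may be preempted, a server may split its effort, and the rates of servers working at the same class add.

In the *2-chain*, server $j$ is trained for classes $j$ and $j+1$. All structures that we consider contain the 2-chain. A structure has *range* $d$ if each server $j$ is trained only for classes within distance $d$ of $j$ on the ring. An *arc* is a set of consecutive classes. We assume that there is a *nominal allocation* $\delta_j\in(0,1)$ with

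$$\lambda_k=\delta_k\mu_{k,k}+(1-\delta_{k-1})\mu_{k-1,k},\qquad k=1,\dots,n. \tag{1}$$

As in [2], $\gamma^*(\Gamma)$ is the largest $\gamma$ for which some fixed allocation of effort gives every class $k\in\Gamma$ a service rate of at least $\gamma\lambda_k$.

Let $Q_k(t)$ be the number of class $k$ customers at time $t$, starting from an empty system. Our performance measure is

$$q^*(n,\varepsilon)=\inf\ \limsup_{t\to\infty}\frac1{nt}\int_0^t\sum_{k=1}^nE\,Q_k(u)\,du,$$

where the infimum is over all nonanticipating, possibly randomized, policies. By Little's law, mean sojourn times have the same order when the $\lambda_k$ are bounded above and away from zero. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$ or $\varepsilon$.

## 4 Finding Temporary Bottlenecks

Let $\Gamma$ be a set of classes. We call positive numbers $p_k$, $k\in\Gamma$, *prices* if for each server $j$, the product $\mu_{j,k}p_k$ has the same value $\kappa_j$ at all classes $k\in\Gamma$ for which $j$ is trained. We set $\kappa_j=0$ if there is no such class. Prices exist on every arc of at most $n-2$ classes in a 2-chain.

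Fix a time $t$. Let $\mathcal A_k(g)$ be the number of class $k$ arrivals in $(t-g,t]$, and let

$$\Xi_k(g)=p_k\big(\mathcal A_k(g)-(1-\varepsilon)\lambda_kg\big).$$

In the following result, class $k$ joins the bottleneck at time $t-g_k$.

**Proposition 1** *Let $g_k\in[0,t]$ be functions of the arrival processes and of independent randomization, with $g_k=0$ for $k\notin\Gamma$. Let $\mathrm{osc}_j(g)$ be the difference between the largest and smallest $g_k$ over the classes of server $j$. Under any policy, even one that knows all future arrivals,*

$$E\sum_{k\in\Gamma}p_kQ_k(t)\ \ge\ E\Big[\sum_{k\in\Gamma}\Xi_k(g_k)-\varepsilon\sum_{k\in\Gamma}p_k\lambda_kg_k-\sum_j\kappa_j\,\mathrm{osc}_j(g)\Big]. \tag{2}$$

**Proof.** The queue length $Q_k(t)$ is at least $\mathcal A_k(g_k)$ minus the number of class $k$ completions in $(t-g_k,t]$. Conditioning on the arrivals and on $g$ does not change the completion intensities. The conditional expected price of the completions in these windows that are due to server $j$ is therefore at most $\kappa_j$ times the largest $g_k$ among its classes. This is at most

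$$\kappa_j\big(\delta_jg_j+(1-\delta_j)g_{j+1}+\mathrm{osc}_j(g)\big).$$

By (1), the first two terms sum over $j$ to $\sum_{k\in\Gamma}p_k\lambda_kg_k$. ◇

Let $\partial\Gamma$ be the set of servers trained both inside and outside $\Gamma$. Weighting the service rates by the prices and using (1) gives

$$\gamma^*(\Gamma)\le1+\frac{\sum_{j\in\partial\Gamma}\kappa_j}{\sum_{k\in\Gamma}p_k\lambda_k}. \tag{3}$$

Thus a set with a cheap boundary is nearly a bottleneck. Such a set has long queues.

**Corollary 1** *Scale the prices so that the largest is one. Let $V=\sum_{k\in\Gamma}\lambda_kp_k^2$ and $\Theta=\varepsilon\sum_{k\in\Gamma}\lambda_kp_k+\sum_{j\in\partial\Gamma}\kappa_j$. There is an absolute constant $c_0>0$ such that if $\Theta\le c_0V$, then $E\sum_{k\in\Gamma}Q_k(t)\ge c_0V/\Theta$ for every policy and all large $t$.*

**Proof.** Let $\xi$ be a centered sum of independent Poisson variables with weights in $[0,1]$, and let $v$ be its variance. Then $E\xi^4\le3v^2+v$, so Hölder's inequality gives

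$$E|\xi|\ge v/\sqrt{3v+1}. \tag{4}$$

For $G\ge1/V$, take $\xi=\sum_{k\in\Gamma}\Xi_k(G)$ and $g_k=G\mathbf 1\{\xi>0\}$ on $\Gamma$. By (4), the right side of (2) is at least $c_1\sqrt{GV}-G\Theta$, where $c_1$ is absolute. Now choose $G=c_1^2V/(4\Theta^2)$. ◇

## 5 Shifting Capacity Along a Chain

We now isolate the control problem. Consider $N$ classes on a line. We call $M_1,\dots,M_N$ a *$B$-regular noise* if each $M_k$ is a jump process minus its compensator, with $M_k(0)=0$, jumps of absolute size at most $B$, and jump intensity at most $B$, and if no two of the processes jump together. The intensities may depend on the past, including past controls.

Let $F_k(t)$ be the rate at which work is shifted from class $k$ to class $k+1$, with $F_0=F_N=0$. The imbalance at class $k$ is

$$X_k(t)=M_k(t)-\int_0^t\big(F_k(u)-F_{k-1}(u)\big)\,du. \tag{5}$$

**Theorem 1** *Fix $B\ge1$ and $0<\eta\le1$. There are constants $C$ and $L_0$, depending only on $B$ and $\eta$, with the following property. For all $L\ge L_0$ and $N,T\le e^L$, there is a rule that computes $F_1(t),\dots,F_{N-1}(t)\in[-\eta,\eta]$ from the noise before time $t$, such that for every $B$-regular noise,*

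$$P\Big(\max_{k,l}\ \sup_{t\le T}|X_k(t)-X_l(t)|>CL^{3/2}(\log L)^{1/2}\Big)\le e^{-L}.$$

The proof is in Appendix A. The following heuristic explains the construction. Imbalance and shifting rate form a vector field in space-time whose divergence is the noise. We build this field over about $L$ scales, from coarse to fine. Suppose that the vector built so far has length $R$. By smoothing the noise over a thin ellipse, we can make the next increment have size $1/h$ along this vector and size $h$ across it. The length then grows by about $1/h+h^2/R$. With $h=R^{1/3}$, it reaches $R\approx L^{3/4}$ after $L$ scales. Rescaling so that the shifting rate is bounded leaves an imbalance of $R^2\approx L^{3/2}$.

## 6 Specific Chains

We consider generalist servers in Section 6.1 and randomly heterogeneous servers in Section 6.2. The proofs are in Appendix B.

### 6.1 Generalist Servers

The servers are *generalists* if $\mu_{j,k}=\beta_j\mu_k$. Let $\omega_k=\lambda_k/\mu_k$, and scale demand so that $\sum_k\omega_k=\sum_j\beta_j$. Then $1-\varepsilon$ is the load under full flexibility. We assume that for some $B\ge1$, all $\beta_j,\mu_k,\lambda_k$ lie in $[1/B,B]$, and that

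$$\sum_{j=i}^{l}\beta_j-\sum_{k=i+1}^{l}\omega_k\ \ge\ \frac1B\qquad\text{for every proper arc }\{i+1,\dots,l\}. \tag{6}$$

Proposition 2 of [2] shows that the 2-chain is capacity effective when these differences are positive, so (6) is a uniform version of its hypothesis. The homogeneous chain of Section 2 satisfies our assumptions with $B=1$.

Condition (6) supplies a nominal allocation. The equations $x_k+\beta_{k-1}-x_{k-1}=\omega_k$ determine $x$ up to an additive constant, and the left side of (6) equals $x_i+\beta_l-x_l$. Choose the constant so that $\min_ix_i=1/(2B)$. Then $\delta_j=x_j/\beta_j$ satisfies (1), and

$$\min\{\delta_j\beta_j,\ (1-\delta_j)\beta_j\}\ge1/(2B). \tag{7}$$

**Theorem 2** *Suppose that the servers are generalists satisfying the assumptions above, and that the structure contains the 2-chain and has range $d$. There are constants $c,C,\varepsilon_0>0$, depending only on $B$ and $d$, such that for all $n\ge3$ and $\varepsilon\le\varepsilon_0$:*

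*(i)* $\displaystyle q^*(n,\varepsilon)\ge c\Big(\frac1{n\varepsilon}+\log^{3/2}\frac1\varepsilon\Big)$. *This bound also holds for policies that know all future arrivals.*

*(ii)* $\displaystyle q^*(n,\varepsilon)\le C\Big(\frac1{n\varepsilon}+\log^{3/2}\frac1\varepsilon\,\Big(\log\log\frac1\varepsilon\Big)^{1/2}\Big)$. *This bound is achieved using only the skills of the 2-chain.*

The theorem tells us how many servers a chain can pool.

**Corollary 2** *Under the assumptions of Theorem 2, let $\bar q(n,\varepsilon)$ be the optimal value under full flexibility. Then*

$$c\Big(1+n\varepsilon\log^{3/2}\frac1\varepsilon\Big)\le\frac{q^*(n,\varepsilon)}{\bar q(n,\varepsilon)}\le C\Big(1+n\varepsilon\log^{3/2}\frac1\varepsilon\,\Big(\log\log\frac1\varepsilon\Big)^{1/2}\Big).$$

### 6.2 Randomly Heterogeneous Servers

Let the pairs $(\mu_{j,j},\mu_{j,j+1})$, $j\ge1$, be independent and identically distributed (i.i.d.) with values in $[1/B,B]^2$. Assume that $\log(\mu_{j,j}/\mu_{j,j+1})$ has mean zero and positive variance. For example, each pair could be $(1.01,0.99)$ or $(0.99,1.01)$ with equal probability.

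The system of size $n$ is the 2-chain formed from the first $n$ pairs. Its demands are given by (1) with $\delta_j=1/2$. The rates are known to the scheduler.

**Theorem 3** *In this model, the capacity $\gamma^*(\{1,\dots,n\})$ tends to one almost surely. There are constants $c,C,\varepsilon_0>0$, depending only on the distribution of the rates, such that for each $\varepsilon\le\varepsilon_0$, almost surely,*

$$\frac{c}{\varepsilon\log^2(1/\varepsilon)}\le\liminf_{n\to\infty}q^*(n,\varepsilon)\le\limsup_{n\to\infty}q^*(n,\varepsilon)\le\frac{C}{\varepsilon\log^2(1/\varepsilon)}.$$

*The upper bound is achieved by an allocation that does not vary over time.*

Every server can still shift half of its effort in either direction, so the chain has no locally weak link. The two theorems differ because of the prices. In Theorem 2 they are proportional to $1/\mu_k$ and have bounded ratios, whereas in Theorem 3 their logarithm is a random walk. When the perturbations are small, the effect appears only in very long chains at very high loads.

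## 7 Concluding Remarks

For the Markovian parallel systems studied here, our results suggest three design lessons.

1. A chain of bounded generalists satisfying (6) stays within a constant factor of the delay of full flexibility until it has about $1/(\varepsilon\log^{3/2}(1/\varepsilon))$ servers, up to the iterated logarithm in Corollary 2.
2. In such a chain, neither additional skills of bounded range nor advance knowledge of arrivals changes the exponent $3/2$.
3. Small differences in the relative abilities of servers can compound along a chain. A designer should examine the products of the rate ratios, as well as the individual rates.

The factor $(\log\log(1/\varepsilon))^{1/2}$ remains open. It enters because our rule updates its ellipses only once in about $\log\log(1/\varepsilon)$ scales, and we expect the lower bound to be the true order. It would also be useful to find a simpler policy with the same performance, and to treat routing and general service times.

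## A Proofs for Section 5

### A.1 Proof of Theorem 1

Let $C_0\ge1$ be a constant to be chosen in Step 4, and set

$$m=3\log L,\qquad r=(C_0L/m)^{1/2},\qquad b=mr^{1/2},\qquad a=21rb/\eta.$$

Then $a^2$ is a constant multiple of $L^{3/2}(\log L)^{1/2}$. We will use the relations $r/b^2=1/m^2$ and $ab\ge rb^2\ge L$. In Steps 1 to 4, the constants $C$ depend only on $B$, and not on $C_0$. We take $L$ large after fixing $C_0$.

**Step 1: The noise in space-time.** Points of the plane are written $z=(u,x)$, and $u$ is called the time of $z$. Define measures $W$ and $\nu$ by

$$\int\psi\,dW=\sum_{k=1}^N\int_0^T\psi(t/a,ak)\,dM_k(t),\qquad\int\psi\,d\nu=\sum_{k=1}^N\int_0^T\psi(t/a,ak)\,dt.$$

If an ellipse $\mathcal E$ has both semi-axes at least $a/2$, then

$$\nu(\mathcal E)\le4\,\mathrm{area}(\mathcal E). \tag{8}$$

To see this, thicken its intersections with the lines $x=ak$ by $a/2$ on each side. The resulting rectangles do not overlap, and they lie in the ellipse dilated by a factor of two.

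We use the continuous-time form of Freedman's inequality [19, Lemma 2.1]. If a locally square integrable martingale $Z$ starts at zero and has jumps bounded by $J$, then

$$P\big(Z(t)\ge x\text{ and }\langle Z\rangle(t)\le V\text{ for some }t\big)\le\exp\big(-x^2/(2xJ+2V)\big).$$

Hence, for predictable $\psi$ with $|\psi|\le J$ and a constant $V$, outside an event of probability $2e^{-20L}$,

$$\int\psi^2\,d\nu\le V\quad\text{implies}\quad\Big|\int\psi\,dW\Big|\le C\big(\sqrt{VL}+JL\big). \tag{9}$$

**Step 2: The construction.** Let $\tau_*=\log(2N)$ and $\ell_\tau=aNe^{-\tau}$, so that $\ell_{\tau_*}=a/2$. Divide $[0,\tau_*]$ into stages

$$I_s=[(s-1)m,sm]\cap[0,\tau_*],\qquad s=1,\dots,S,\qquad S=\lceil\tau_*/m\rceil\le2L/m.$$

Let

$$w(\tau)=\big(e^{-\mathrm{dist}(\tau,[2m,3m])}-e^{-m}\big)^+.$$

This function vanishes outside $(m,4m)$, is at least $1/2$ on $[2m,3m]$, and satisfies $|\dot w|\le w+e^{-m}$. Dots denote derivatives in $\tau$.

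We define vector fields $y_s:\mathbb R^2\to\mathbb R^2$ by induction, with $y_s=0$ for $s\le0$. Put

$$P_\tau(z)=I+\sum_{i\le S-5}w(\tau-im)\,y_i(z)y_i(z)^{\mathsf T},\qquad H_\tau(z)=\ell_\tau^{-2}P_\tau(z).$$

For $\tau\in I_s$, only $i=s-4,s-3,s-2$ can contribute. Also, $P_0=P_{\tau_*}=I$. Let $A_\tau(z)$ be the lower triangular matrix with positive diagonal such that $A_\tau A_\tau^{\mathsf T}=H_\tau^{-1}$.

Fix a smooth probability density $\varphi$ with compact support in $\{\zeta:|\zeta|<1,\ \zeta_1>0\}$. For a source $z$ and a target $z'$, write $\zeta=A_\tau(z)^{-1}(z'-z)$ and define

$$K_\tau(z,z')=\frac{\varphi(\zeta)}{\det A_\tau(z)},\qquad G_\tau(z,z')=\dot A_\tau(z)\,\zeta\,K_\tau(z,z').$$

Thus $K_\tau(z,\cdot)$ is the image of $\varphi$ under $\zeta\mapsto z+A_\tau(z)\zeta$, and it satisfies the continuity equation $\dot K_\tau+\mathrm{div}_{z'}G_\tau=0$. Both kernels vanish unless $|z'-z|<\ell_\tau$. Because $A_\tau$ is lower triangular, they also vanish unless $z'$ is later than $z$. Set

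$$\Delta_s(z')=-\frac1b\int\!\!\int_{I_s}G_\tau(z,z')\,d\tau\,dW(z),\qquad y_s=y_{s-1}+\Delta_s,\qquad\rho_\tau(z')=\int K_\tau(z,z')\,dW(z),$$

and let $\Delta_s=0$ for $s\le0$. These fields are smooth and depend only on earlier noise, so they are predictable. They vanish outside the strip $a(\tfrac12-N)<x<a(2N+\tfrac12)$. Moreover,

$$\mathrm{div}(by_S)=\rho_{\tau_*}-\rho_0. \tag{10}$$

Call a point *good* if the following hold there:

- (G1) $|y_s|\le r$ for all $s\le S-5$;
- (G2) $\sum_s|\Delta_s|^2\le r^2$;
- (G3) $|\nabla y_s|\le L^2/\ell_{sm}$ for all $s\le S-5$;
- (G4) $|\rho_0|\le L^{2/3}/(aN)$.

Let $\sigma$ be the largest $u\le T/a$ such that all points with time at most $u$ are good. This is a stopping time. We will show that $\sigma=T/a$ with high probability.

**Step 3: Kernel estimates.** At a good point, $-P_\tau\preceq\dot P_\tau\preceq P_\tau$, because $3e^{-m}r^2\le1$. Therefore

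$$H_\tau\preceq\dot H_\tau\preceq3H_\tau,\qquad\text{and hence}\qquad H_\tau\preceq4a^{-2}e^{\tau-\tau_*}I. \tag{11}$$

The matrix $D=A_\tau^{-1}\dot A_\tau$ is lower triangular, and $D+D^{\mathsf T}=-A_\tau^{\mathsf T}\dot H_\tau A_\tau$. Its entries are thus bounded by three. We have $G_\tau=A_\tau D\zeta\,\varphi(\zeta)/\det A_\tau$. For a good source and any vector $v$, it follows that

$$|v\cdot G_\tau|\le C\,(v^{\mathsf T}H_\tau^{-1}v)^{1/2}(\det H_\tau)^{1/2}, \tag{12}$$

with $H_\tau$ evaluated at the source. In particular, $|G_\tau|\le C\|H_\tau\|^{1/2}$, and (11) gives

$$\int_0^{\tau_*}|G_\tau|\,d\tau\le C/a. \tag{13}$$

Each of the first two derivatives in $z'$ multiplies these bounds by at most $C\|H_\tau\|^{1/2}\le C\min\{r/\ell_\tau,1/a\}$.

Now fix a target $z'$ with time at most $\sigma$. Let $\tau\in I_s$, and let $z$ be a source whose kernel has $z'$ in its support. Then $|z-z'|\le\ell_{(s-1)m}$. Every $y_i$ that appears in $P_\tau$ has $i\le s-2$, so (G3) gives

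$$|y_i(z)-y_i(z')|\le L^2e^{-m}=1/L.$$

Consequently, $\frac12P_\tau(z')\preceq P_\tau(z)\preceq2P_\tau(z')$, and we may evaluate the matrices in (12) at the target. With all matrices evaluated at $z'$, define

$$\|v\|_\tau^2=v^{\mathsf T}P_\tau^{-1}v\,(\det P_\tau)^{1/2},\qquad\chi_\tau(z)=(\det H_\tau)^{1/4}\,\mathbf 1\{(z'-z)^{\mathsf T}H_\tau(z'-z)\le2\}.$$

Then $|v\cdot G_\tau(z,z')|\le C\|v\|_\tau\chi_\tau(z)$. For $\tau\le\tau'$, (8) and (11) yield

$$\int\chi_\tau\chi_{\tau'}\,d\nu\le C\Big(\frac{\det H_\tau}{\det H_{\tau'}}\Big)^{1/4}\le Ce^{-(\tau'-\tau)/2}.$$

For any vectors $v_1,\dots,v_S$, consider

$$\psi(z)=-\frac1b\sum_s\int_{I_s}v_s\cdot G_\tau(z,z')\,d\tau,\qquad\text{so that}\qquad\int\psi\,dW=\sum_sv_s\cdot\Delta_s(z').$$

Expanding the square and using the exponential decay above gives the pathwise bound

$$\int\psi^2\,d\nu\le\frac C{b^2}\sum_s\int_{I_s}\|v_s\|_\tau^2\,d\tau. \tag{14}$$

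We need two bounds on $\|v\|_\tau$. The eigenvalues of $P_\tau$ lie in $[1,1+3r^2]$, so

$$\|v\|_\tau^2\le2r|v|^2\qquad\text{for all }v. \tag{15}$$

The second bound is much better for $v$ close to the field already built. Let $s\le S-5$, $\tau\in I_s$, and $|v-y_{s-3}(z')|\le1/L$. Since $P_\tau\succeq I+\frac12y_{s-3}y_{s-3}^{\mathsf T}$, we have $v^{\mathsf T}P_\tau^{-1}v\le5$. Testing $P_\tau$ on a unit vector orthogonal to $y_{s-3}$ shows that its smaller eigenvalue is at most $1+|\Delta_{s-2}|^2+|\Delta_{s-3}|^2$. Hence

$$\|v\|_\tau^2\le Cr\big(1+|\Delta_{s-2}(z')|+|\Delta_{s-3}(z')|\big). \tag{16}$$

**Step 4: All points are good.** Fix a deterministic target $z'$. We apply (9) to integrands that are set to zero after time $\sigma$, and state the conclusions on the event that the time of $z'$ is at most $\sigma$.

*Condition (G2).* Let $(v_1,\dots,v_S)$ be a deterministic unit vector in $\mathbb R^{2S}$. By (13), (14), and (15), we may take $V=Cmr/b^2=C/m$ and $J=C/(ab)\le C/L$. Thus $|\sum_sv_s\cdot\Delta_s|\le C\sqrt{L/m}$. Applying this to a $\frac12$-net of the sphere, of size at most $5^{2S}\le e^L$, gives

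$$\sum_s|\Delta_s(z')|^2\le CL/m. \tag{17}$$

*Condition (G1).* Fix $j\le S-5$. Let $v_s=0$ for $s>j$, and let

$$v_s=y_{s-3}\big(z'-(\ell_{(s-1)m},0)\big),\qquad s\le j.$$

The vector $v_s$ is known before any source contributes to $\Delta_s(z')$, so $\psi$ is predictable. By (G3), $|v_s-y_{s-3}(z')|\le1/L$. By (13), (14), (16), (G1), and (G2), we may take

$$V=\frac Cm\big(S+r\sqrt S\big)\le\frac{CC_0^{1/2}L}{m^2},\qquad J=\frac{Cr}{ab}\le\frac C{m^2}.$$

Therefore $\sum_{s\le j}v_s\cdot\Delta_s\le CC_0^{1/4}L/m$. Now use the identities

$$|y_j|^2=\sum_{s\le j}\big(2y_{s-1}\cdot\Delta_s+|\Delta_s|^2\big),\qquad y_{s-1}=v_s+(y_{s-3}-v_s)+\Delta_{s-2}+\Delta_{s-1}.$$

Together with (17), they give

$$|y_j(z')|^2\le2\sum_{s\le j}v_s\cdot\Delta_s+6\sum_s|\Delta_s|^2+1\le CC_0^{1/4}L/m. \tag{18}$$

Since $r^2=C_0L/m$, we can fix $C_0$ so large that the right sides of (17) and (18) are at most $r^2/4$.

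*Condition (G3).* Apply (9) to the derivatives of the kernels for $\tau\le sm$. By (13), (14), (15), and the derivative bound in Step 3, we may take $V=C(r/\ell_{sm})^2L/m^2$ and $J=Cr/(\ell_{sm}L)$. Hence

$$|\nabla y_s(z')|\le\frac{CrL}{m\ell_{sm}}\le\frac{L^2}{2\ell_{sm}}.$$

*Condition (G4).* The kernel $K_0$ is at most $C/(aN)^2$ and is supported in a disc of radius $aN\ge\sqrt L$. By (8) and (9), $|\rho_0(z')|\le C\sqrt L/(aN)\le L^{2/3}/(2aN)$.

Apply these estimates to a grid of mesh $e^{-7L}$ in the part of the strip with times in $[0,T/a]$. The grid has at most $e^{17L}$ points,so all of the estimates hold outside an event of probability $Ce^{-2L}$.

By Markov's inequality, the total variation of $W$ is at most $e^{4L}$ outside another event of probability $Ce^{-2L}$. Step 3 then bounds the first two derivatives of the $y_s$, and the first derivatives of $\rho_0$, by $Ce^{4L}$ up to time $\sigma$. Every point of the strip with time in $[0,\sigma]$ is within $2e^{-7L}$ of a grid point that is no later. The resulting errors are at most $Ce^{-3L}$ for each field, while the thresholds in (G1)–(G4) are at least $e^{-2L}$. Thus all four conditions hold strictly up to time $\sigma$. By continuity, $\sigma=T/a$.

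**Step 5: The shifting rule.** Let $\bar\rho(u)$ be the average of $\rho_0(u,\cdot)$ across the strip. On the strip, define

$$Y(u,x)=by_S(u,x)+\Big(0,\ \int_{a(1/2-N)}^x\big(\rho_0(u,x')-\bar\rho(u)\big)\,dx'\Big).$$

Up to time $\sigma$, (G1) and (G2) give $|y_S|\le6r$, and (G4) bounds the integral by $6L^{2/3}\le rb$. Hence $|Y|\le7rb$. The field $Y=(Y^1,Y^2)$ vanishes at time zero and on both edges of the strip. By (10), $\mathrm{div}\,Y=\rho_{\tau_*}-\bar\rho$. For $-N\le k\le2N$, let

$$\tilde F_k(t)=a^{-1}Y^2\big(t/a,\,a(k+\tfrac12)\big)\,\mathbf 1\{t\le a\sigma\}.$$

Then $|\tilde F_k|\le\eta/3$ always, and $\tilde F_{-N}=\tilde F_{2N}=0$.

Suppose that $\sigma=T/a$. Set $M_k=0$ at negative times and for $k\notin\{1,\dots,N\}$. Since $A_{\tau_*}=(a/2)I$, the integral of $\rho_{\tau_*}$ over the rectangle $[0,t/a]\times[a(k-\frac12),a(k+\frac12)]$ is

$$\int M_k(t-a^2\zeta_1/2)\,\varphi(\zeta)\,d\zeta.$$

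Apply Freedman's inequality to each $M_k$ on consecutive time windows of length $a^2$. Outside an event of probability $e^{-2L}$, the displayed integral differs from $M_k(t)$ by at most $C(a\sqrt L+L)\le Ca^2$, for all $k$ and all $t\le T$. The integral of $Y^1$ over the last edge of the rectangle is at most $7rba\le a^2$ in absolute value. The divergence theorem therefore gives

$$M_k(t)-\int_0^t(\tilde F_k-\tilde F_{k-1})\,du=a\int_0^{t/a}\bar\rho(u)\,du+O(a^2),\qquad-N<k\le2N. \tag{19}$$

Finally, fold the three copies of $\{1,\dots,N\}$ onto one by setting

$$F_k=\tilde F_k-\tilde F_{-k}-\tilde F_{2N-k},\qquad0\le k\le N.$$

Then $|F_k|\le\eta$ and $F_0=F_N=0$. The imbalance $X_k$ is the sum of the left sides of (19) at the indices $k$, $1-k$, and $2N+1-k$. The main term in (19) does not depend on the index, so $|X_k-X_l|\le Ca^2$. The exceptional events have total probability at most $Ce^{-2L}\le e^{-L}$. ◇

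## B Proofs for Section 6

### B.1 Proof of Theorem 2(i)

Use the prices $p_k=(\min_l\mu_l)/\mu_k\in[B^{-2},1]$. Corollary 1, applied to the whole ring, gives $q^*\ge c/(n\varepsilon)$. This suffices if $n<\varepsilon^{-1/2}$.

Otherwise, let $N=8^S$ be the largest power of eight that is less than $\min\{n,1/\varepsilon\}$. Then $S\ge c\log(1/\varepsilon)$. We construct $g$ on the arc $\Gamma=\{1,\dots,N\}$ by the multiscale method of [11, 14]. Let $\theta\ge1$ and $t\ge4\theta N$, and start from $g_k^0=2\theta N$.

At stage $s=0,\dots,S-1$, put $\ell=N8^{-s}$ and $h(k)=2\,\mathrm{dist}(k,\ell\mathbb Z)$. Divide $\Gamma$ into consecutive intervals of $\ell$ classes. For each interval, examine

$$\xi=\sum_{k:\,h(k)\ge\ell/2}\Big(\Xi_k(g_k^s+\theta\ell/4)-\Xi_k(g_k^s-\theta\ell/4)\Big),$$

where the sum is over classes in that interval. On the interval, set $g_k^{s+1}=g_k^s\pm\theta h(k)$. Use the plus sign if $\xi$ is above its median and the minus sign if it is below. Break ties at random so that both signs are equally likely. Let $g=g^S$, which takes values in $[0,4\theta N]$.

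At an examined class, this step moves $g_k$ by at least $\theta\ell/2$. All later values of $g_k$, and all later examined windows, stay within $\theta\ell/7$ of $g_k^{s+1}$. Since $1/2-1/7>1/4$, the examined windows are disjoint. Furthermore, each window lies inside $(t-g_k,t]$ if its sign was plus, and outside if its sign was minus.

Poisson processes have stationary independent increments. Hence each $\xi$ is independent of the earlier examinations, and the signs are independent and fair. Given all of the examinations, the unexamined arrivals contribute zero in expectation to $\sum_k\Xi_k(g_k)$.

Each $\xi$ has mean zero and variance at least $c\theta\ell^2$. By (4), its expected contribution is

$$E\big[\xi\mathbf 1\{\text{plus}\}\big]=\tfrac12E|\xi-\mathrm{med}(\xi)|\ge\tfrac14E|\xi|\ge c\ell\sqrt\theta.$$

There are $N/\ell$ intervals at each stage, so $E\sum_k\Xi_k(g_k)\ge cNS\sqrt\theta$.

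For $1\le k<N$, the difference $g_{k+1}-g_k$ is a sum of $S$ independent terms $\pm2\theta$. Its mean absolute value is at most $2\theta\sqrt S$. The two ends of the arc add at most $8\theta N$ to the total variation of $g$. Hence

$$E\sum_j\mathrm{osc}_j(g)\le2d\,E\sum_{k=1}^n|g_{k+1}-g_k|\le CN\theta\sqrt S.$$

Since $\varepsilon N\le1$, the term involving $\varepsilon$ in (2) is at most $CN\theta$. Proposition 1 now yields

$$E\sum_{k\in\Gamma}Q_k(t)\ge N\big(cS\sqrt\theta-C\theta\sqrt S\big).$$

Take $\theta$ to be a small constant times $S$, which is at least one for small $\varepsilon$. The right side is then at least $cNS^{3/2}$. Summing over $\lfloor n/N\rfloor$ disjoint arcs completes the proof. ◇

### B.2 Proof of Theorem 2(ii)

Divide the ring into arcs whose sizes $N$ satisfy $\min\{n,1/\varepsilon\}\le N\le4/\varepsilon$. Servers joining the ends of arcs keep their nominal allocations. Consider one arc, labelled $1,\dots,N$.

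Server $k$ gives the fraction $\delta_k+F_k(t)/\beta_k$ of its effort to class $k$ and the rest to class $k+1$. By (7), this is feasible when $|F_k|\le\eta=1/(2B)$. When a class is empty, the scheduler generates fictitious completions at the rate allocated to it. Let $\mathcal N_k(t)$ be the number of class $k$ arrivals by time $t$, minus the number of real and fictitious completions. Then

$$Q_k(t)=\sup_{u\le t}\big(\mathcal N_k(t)-\mathcal N_k(u)\big),\qquad\mathcal N_k(t)/\mu_k=X_k(t)-\varepsilon\omega_kt.$$

Here $X_k$ is given by (5), and $M_k$ is the martingale part of $\mathcal N_k/\mu_k$. This noise is $3B^2$-regular.

Use the rule of Theorem 1 with $T=\varepsilon^{-2}$ and $L=8\log(1/\varepsilon)$, restarting it on the increments of the noise after every $T$ time units. The feedback is well defined, because the kernels of good sources act after a fixed positive delay.

Let $\bar M=N^{-1}\sum_kM_k=N^{-1}\sum_kX_k$, let $e_k=X_k-\bar M$, and let $\alpha=\varepsilon/(2B^2)$. Since $\varepsilon\omega_k\ge2\alpha$,

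$$\frac{Q_k(t)}{\mu_k}\le\sup_{u\le t}\big(\bar M(t)-\bar M(u)-\alpha(t-u)\big)+\sup_{u\le t}\big(e_k(t)-e_k(u)-\alpha(t-u)\big). \tag{20}$$

Call the first supremum $R(t)$. It is the reflection of $\bar M(t)-\alpha t$ at zero, and reflection does not increase the square. Hence

$$0\le ER(t)^2\le-2\alpha\int_0^tER(u)\,du+Ct/N.$$

The time average of $ER$ is therefore at most $C/(N\varepsilon)\le C(1+1/(n\varepsilon))$.

For the second supremum, let $D$ be the largest absolute change in $e_k$ from the start of a period of length $T$ to any time in that period. The rule does not use the queue lengths, so these variables are i.i.d. across periods. By Theorem 1, $D\le q:=CL^{3/2}(\log L)^{1/2}$ except with probability $e^{-L}=T^{-4}$. The bounded intensities give $ED^4\le CT^4$. By the Cauchy–Schwarz inequality, $ED^2\le q^2+C$.

Number the periods backwards from the one containing $t$. The second supremum in (20) is at most

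$$2D_0+2D_1+\sup_{j\ge1}\sum_{i=2}^j(2D_i-\alpha T).$$

Kingman's inequality [10] states that the expected supremum of a random walk with negative drift is at most the variance of a step divided by twice the absolute drift. For small $\varepsilon$, $\alpha T=1/(2B^2\varepsilon)$ is much larger than $q^2$. The last display therefore has mean at most $Cq$, which proves the bound. ◇

### B.3 Proof of Corollary 2

It suffices to show that $\bar q$ is of order $1/(n\varepsilon)$. The lower bound follows from Corollary 1. Under full flexibility, let all servers work whenever the system is nonempty. While it is positive, $\sum_kQ_k/\mu_k$ has drift $-\varepsilon\sum_j\beta_j\le-c\varepsilon n$. Its jumps are bounded and have intensity at most $Cn$. The argument used for $R$ above bounds its average by $C/\varepsilon$. ◇

### B.4 Proof of Theorem 3

Let $L=\log(1/\varepsilon)$. Define $Z_1=0$ and $Z_{k+1}=Z_k+\log(\mu_{k,k}/\mu_{k,k+1})$. This is a nondegenerate centered random walk with steps bounded by $\Delta=2\log B$. The numbers $p_k=e^{Z_k}$ are prices on every arc contained in $\{1,\dots,n-1\}$.

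Divide the positive integers into *blocks*. A new block starts when the walk is first at distance at least $L/4$ from its value at the start of the current block. The increments of the walk in different blocks are i.i.d. By optional stopping, the mean block length is of order $L^2$, and for large $L$ the walk exits in each direction with probability at least $1/3$. By the central limit theorem and the Markov property, the length exceeds $jL^2$ with probability at most $Ce^{-cj}$.

**Localization.** For a block, let $Z^*$ be the largest value of $Z_k$ in it, and let

$$U=\sum_{k\in\text{block}}e^{(Z_k-Z^*)/2}.$$

We claim that

$$EU^2\le C. \tag{21}$$

Start the block at level zero. For $h\ge\Delta$, let $N_h$ be the number of its indices with $Z_k\ge Z^*-h$. Suppose that $N_h\ge j$ and $Z^*\in[ih,(i+1)h)$. Then the walk visits $[(i-1)h,(i+1)h)$ at least $j$ times before reaching $(i+1)h$. From any such visit, it reaches $(i+1)h$ within $Ch^2$ steps with probability at least $1/4$. The visits therefore have probability at most $Ce^{-cj/h^2}$.

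If $(i+1)h+\Delta<L/4$, then after the $j$th visit the walk must also reach $-L/4$ before $(i+1)h$. By optional stopping, this has conditional probability at most $Ch/L$. There are at most $L/(4h)$ such values of $i$, and at most two other possible values. Summing over $i$ gives $P(N_h\ge j)\le Ce^{-cj/h^2}$, so $(EN_h^2)^{1/2}\le Ch^2$. Since $U\le\sum_{l\ge1}e^{-(l-1)\Delta/2}N_{l\Delta}$, (21) follows.

**Lower bound.** Collect the blocks into consecutive groups of eight. With probability at least $3^{-8}$, the first four blocks of a group exit upwards and the last four exit downwards. By (21) and Markov's inequality, with probability at least $3^{-8}/2$ this occurs and the eight values of $U$ also sum to at most a constant $C$.

Let $\Gamma$ be such a group, and scale its prices to have maximum one. Then $\sum_{k\in\Gamma}p_k\le C$. The walk rises by at least $L$ from either end of the group, so both boundary servers have $\kappa_j\le B\varepsilon$. In Corollary 1 we thus have $V\ge1/B$ and $\Theta\le C\varepsilon$. Under every policy, $\Gamma$ holds at least $c/\varepsilon$ customers on average.

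By the strong law of large numbers, $\{1,\dots,n-1\}$ contains at least $cn/L^2$ such groups for all large $n$. This proves the lower bound.

By (3), each such group also has $\gamma^*(\Gamma)\le1+2B^2\varepsilon$. The nominal allocation shows that the capacity is at least one. Letting $\varepsilon$ decrease to zero along a sequence shows that the capacity tends to one.

**Upper bound.** Consider a complete block of length at most $\varepsilon^{-1/4}$, and scale its prices to have maximum one. All of its prices are at least $\varepsilon^{1/2}$. With sums taken over the block, set

$$\Lambda=\sum_k\lambda_kp_k,\qquad s_k=\varepsilon\Lambda\,\frac{\sqrt{p_k}}{\sum_l\sqrt{p_l}},\qquad F_k=\sum_{l\le k}(s_l-\varepsilon\lambda_lp_l).$$

Let each server $k$ interior to the block give the fraction $1/2+F_k/\kappa_k$ of its effort to class $k$. This is feasible for small $\varepsilon$, since

$$\frac{|F_k|}{\kappa_k}\le\frac{\varepsilon\Lambda}{\varepsilon^{1/2}/B}\le B^2\varepsilon^{1/4}.$$

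All other servers keep their nominal allocations. Class $k$ in the block is then an $M/M/1$ queue whose service rate exceeds its arrival rate by $s_k/p_k$. Since $\Lambda\ge1/B$, the mean number of customers in the block is at most

$$\sum_k\frac{\lambda_kp_k}{s_k}\le\frac{B^2U^2}{\varepsilon}.$$

In longer blocks and in the final incomplete block, each class has mean queue length at most $1/\varepsilon$. By the tail bound on the block length, the longer blocks add at most $C/\varepsilon$ to the expected cost per block. The final block has length $o(n)$ almost surely. By (21), the expected cost per block is at most $C/\varepsilon$. The strong law of large numbers now gives $\limsup_nq^*(n,\varepsilon)\le C/(\varepsilon L^2)$. ◇
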